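# Optimal Transport between Log-Concave Measures: Dimension-Free Bias Bounds and Quadratic Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual bound on the distance from a nearly optimal coupling to the Monge map $T$ assumes that $T$ is Lipschitz. We remove this assumption for log-concave marginals, with constants independent of the dimension. If $\mu,\nu$ are log-concave on $\mathbb R^d$ and $\operatorname{Cov}\mu\succeq I\succeq\operatorname{Cov}\nu$, then every coupling with quadratic cost within $\delta d$ of the optimum satisfies $\mathbb E\|Y-T(X)\|^2\le Cd\,\delta^{2/7}$, where $C$ is absolute. If $\nu$ is $1$-strongly log-concave, the exponent becomes $1/2$, which is optimal. The same argument gives an $L^2$-approximate form of Caffarelli's contraction theorem under these covariance bounds.

For quadratically regularized transport between isotropic log-concave measures and every $\varepsilon\le1$, we show that the mean-squared distance of the optimizer to the maximal monotone Monge graph has order $d\,\varepsilon^{2/(d+2)}$, and that its mean-squared bias is at most $Cd\,\varepsilon^{4/(7(d+2))}$. Finally, we bound the effect of truncating Gaussian marginals to arbitrary Borel sets. The results for general log-concave measures use Letwin's recent variance inequality for quadratic forms.

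## 1 Introduction

Optimal transport (OT) matches two probability measures at least total cost. In machine learning it is often applied in hundreds or thousands of dimensions, for example in domain adaptation (Courty et al., 2017) and generative modeling (Arjovsky et al., 2017). Solvers return approximate couplings, so it matters whether a small error in cost implies a small error in the correspondence.

Let $\mu,\nu$ be probability measures on $\mathbb R^d$ with finite second moments, and let $\Pi(\mu,\nu)$ be the set of their couplings. For $c(x,y)=\frac12\|x-y\|^2$, put
$$
\mathrm{OT}(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi .
$$
When $\mu$ has a density, the unique minimizer is $\pi_\star=(\mathrm{Id},T)_\#\mu$, where the Monge map $T=\nabla\varphi$ is the gradient of a lower semicontinuous convex function (Brenier, 1991). We define the *cost gap* and *mean-squared bias* of a coupling by
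$$
G(\pi):=\int c\,d\pi-\mathrm{OT}(\mu,\nu),\qquad m(\pi):=\int\|y-T(x)\|^2\,d\pi .
$$

**Regularization and sparsity.** Entropic regularization (Cuturi, 2013) gives couplings of full support. Quadratically regularized OT (QOT) allows sparse ones (Blondel et al., 2018; Lorenz et al., 2021). With $P=\mu\otimes\nu$, it reads
$$
\mathrm{QOT}_\varepsilon(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\Big\{\int c\,d\pi+\frac\varepsilon2\Big\|\frac{d\pi}{dP}\Big\|_{L^2(P)}^2\Big\}.
$$
Write $\pi_\varepsilon$ for the minimizer and $\Delta_\varepsilon=\mathrm{QOT}_\varepsilon-\mathrm{OT}$ for the value gap.

**Localization in high dimension.** Nguyen-Chi et al. (2026) studied the localization of $\pi_\varepsilon$ at the scale $\varepsilon^{1/(d+2)}$ and tested it on truncated Gaussians with $d$ up to $1000$. Their mean-square estimate rests on the inequality
$$
m(\pi)\le 2L\,G(\pi)\qquad\text{if $T$ is $L$-Lipschitz.}\tag{1.1}
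$$
They asked what remains true with little regularity of $T$, with noncompact marginals, and under truncation.

For smooth data in fixed dimension, González-Sanz and Nutz (2026a) have since proved the sharp pointwise rate. High dimension raises a separate difficulty. Even the map from a cube to a Gaussian has $L=\infty$, and no substitute for (1.1) that covers arbitrary isotropic targets can be uniform in $d$ (Section 5). Since squared distances between isotropic vectors have order $d$, the natural question is:

> Does a small value of $G(\pi)/d$ force a small value of $m(\pi)/d$, uniformly in the dimension?

**Contributions.**

1. **A dimension-free bias bound.** For log-concave marginals with $\operatorname{Cov}\mu\succeq I\succeq\operatorname{Cov}\nu$, every coupling satisfies $m(\pi)/d\le C(G(\pi)/d)^{2/7}$. For $1$-strongly log-concave targets we obtain the optimal exponent $1/2$. Moreover, $T$ is close in $L^2$ to Lipschitz monotone maps, at a dimension-free rate (Theorem 3.4).
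2. **QOT localization in every dimension.** For log-concave marginals with covariance eigenvalues in $[1/\kappa,\kappa]$ and all $\varepsilon\le1$, we determine the value gap and the mean-squared distance to the Monge graph up to constants depending only on $\kappa$. We also bound the mean-squared bias from both sides, with different exponents (Theorem 3.7).
3. **Arbitrarily truncated Gaussians.** Truncation changes the affine Monge map by an amount controlled by the retained probabilities. For well-conditioned Gaussians, the sharp bias rate persists above an explicit threshold in $\varepsilon$ (Theorem 3.8).

**Organization.** Section 2 fixes notation and states the results we cite. Section 3 presents the theorems, Section 4 discusses earlier work, Section 5 gives examples that limit possible improvements, and Section 6 concludes. Complete proofs of the results of Section 3 are in Appendix A.

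## 2 Preliminaries

### 2.1 Notations

We write $\mathcal P_2$ for the probability measures on $\mathbb R^d$ with finite second moment, $W_2$ for the Wasserstein distance, and $\mathrm{KL}$ for relative entropy. For a random vector, $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$. If $\rho\in\mathcal P_2$ has a density, $T_{\rho\to\eta}$ denotes its Monge map to $\eta\in\mathcal P_2$. In terms of the maximal correlation
$$
\mathcal C(\rho,\eta):=\max_{\pi\in\Pi(\rho,\eta)}\int\langle x,y\rangle\,d\pi,
$$
the cost gap is $G(\pi)=\mathcal C(\mu,\nu)-\int\langle x,y\rangle\,d\pi$.

The *Monge graph* is the maximal monotone set $\Gamma:=\{(x,y):y\in\partial\varphi(x)\}$. It contains the graph of $T$, and equals it when $\varphi$ is differentiable on $\mathbb R^d$.

A probability density $e^{-V}$ is

- *log-concave* if $V:\mathbb R^d\to(-\infty,\infty]$ is convex;
- *$\alpha$-strongly log-concave* if $V-\frac\alpha2\|\cdot\|^2$ is convex;
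- *$\beta$-log-smooth* if $V\in C^2(\mathbb R^d)$ and $\nabla^2V\preceq\beta I$.

*Isotropic* means centered with covariance $I$. The letter $C$ denotes absolute constants. The notations $C_\kappa$ and $\asymp_\kappa$ allow dependence on $\kappa$ alone.

### 2.2 Inequalities for log-concave measures

We use four known results.

**(F1) Contraction theorem** (Caffarelli, 2000; see also Fathi et al., 2020). If $\tilde\mu\in\mathcal P_2$ is $\beta$-log-smooth and $\tilde\nu$ is $\alpha$-strongly log-concave, then $T_{\tilde\mu\to\tilde\nu}$ is $\sqrt{\beta/\alpha}$-Lipschitz on $\mathbb R^d$.

**(F2) Generalized Talagrand inequality** (Kolesnikov, 2004, 2013). Let $\tilde\nu$ be $\alpha$-strongly log-concave. For every $\eta\in\mathcal P_2$ and every absolutely continuous $\rho\in\mathcal P_2$,
$$
\|T_{\rho\to\eta}-T_{\rho\to\tilde\nu}\|^2_{L^2(\rho)}\le\tfrac2\alpha\,\mathrm{KL}(\eta|\tilde\nu).
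$$
To see this in the stated generality, put $\eta_s=((1-s)T_{\rho\to\tilde\nu}+sT_{\rho\to\eta})_\#\rho$. Convexity along generalized geodesics (Ambrosio et al., 2008, Propositions 9.3.2 and 9.3.9) gives
$$
0\le\mathrm{KL}(\eta_s|\tilde\nu)\le s\,\mathrm{KL}(\eta|\tilde\nu)-\tfrac\alpha2s(1-s)\|T_{\rho\to\eta}-T_{\rho\to\tilde\nu}\|^2_{L^2(\rho)}.
$$
Divide by $s$ and let $s\downarrow0$.

**(F3) Variance of quadratic forms** (Letwin, 2026, Theorem 1.2, after a linear change of variables). If $Z$ is centered and log-concave with covariance $\Sigma$, and $M$ is symmetric, then
$$
\operatorname{Var}\langle MZ,Z\rangle\le8\,\|\Sigma^{1/2}M\Sigma^{1/2}\|_{\rm HS}^2 .
$$
With another absolute constant, this also follows from the recent proofs of the Kannan–Lovász–Simonovits conjecture (for example Bizeul et al., 2026). The value $8$ affects only our numerical constants.

**(F4) Slicing theorem** (Klartag and Lehec, 2025). A log-concave density with covariance $\Sigma$ is bounded by $C^d(\det\Sigma)^{-1/2}$.

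## 3 Results

We first prove a bias bound for all couplings, then apply it to QOT, and finally treat truncated Gaussians. Two assumptions are used.

**Assumption 1.** The measures $\mu,\nu$ are log-concave, and $\operatorname{Cov}\mu\succeq I\succeq\operatorname{Cov}\nu$.

**Assumption 2.** The measures $\mu,\nu$ are log-concave, and the eigenvalues of both covariance matrices lie in $[1/\kappa,\kappa]$.

**Remark on assumptions.** The covariance bounds in Assumption 1 are a choice of units. If $\operatorname{Cov}\mu\succeq a^2I$ and $\operatorname{Cov}\nu\preceq b^2I$, the substitution $(x,y)\mapsto(x/a,y/b)$ enforces them and replaces $(m,G)$ by $(m/b^2,G/(ab))$. Neither assumption requires bounded support, a smooth boundary or a lower density bound.

### 3.1 A cost-gap bound on the mean-squared bias

The first step shows that (1.1) survives a perturbation of both marginals in relative entropy, although such a perturbation can make $T$ discontinuous.

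**Proposition 3.1 (Comparison with a Lipschitz pair).** *Let $\tilde\mu$ be an absolutely continuous probability measure and let $\tilde\nu$ be $\alpha$-strongly log-concave. Suppose that $(\nabla\phi)_\#\tilde\mu=\tilde\nu$, where $\phi:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient. Let $\mu,\nu\in\mathcal P_2$ satisfy*
$$
\mathcal E:=\frac{\mathrm{KL}(\mu|\tilde\mu)+\mathrm{KL}(\nu|\tilde\nu)}{\alpha}<\infty .
$$
*Then $\|T-\nabla\phi\|_{L^2(\mu)}\le2\sqrt{\mathcal E}$, and every $\pi\in\Pi(\mu,\nu)$ satisfies*
$$
\sqrt{m(\pi)}\le\sqrt{2L\,G(\pi)}+6\sqrt{\mathcal E}.\tag{3.1}
$$

When $\mathcal E=0$, this is (1.1).

**Proof sketch.** Put $\nu'=(\nabla\phi)_\#\mu$. The Wasserstein gradient of $\rho\mapsto\mathcal C(\rho,\nu)-\mathcal C(\rho,\nu')$ is $T_{\rho\to\nu}-T_{\rho\to\nu'}$. By (F2), it is small at *every* absolutely continuous source $\rho$, however irregular. We may therefore move the source in the direction $Y-\nabla\phi(X)$ and estimate the change in correlation using $\phi$.

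The next two lemmas supply a reference pair. For isotropic $\nu$, the first also follows, with another constant, from Kook and Vempala (2026, Theorem 2.2).

**Lemma 3.2 (Tilting the target).** *Let $\nu$ be log-concave with $\operatorname{Cov}\nu\preceq I$. For every $t>0$ there is a $t$-strongly log-concave $\nu_t$ with $\mathrm{KL}(\nu|\nu_t)\le d\,t^2$.*

**Lemma 3.3 (Smoothing the source).** *Let $\mu$ be log-concave with $\operatorname{Cov}\mu\succeq I$. For every $u>0$, the measure $\mu_u=\mu*N(0,uI)$ is $u^{-1}$-log-smooth and $\mathrm{KL}(\mu|\mu_u)\le55\,d\sqrt u$.*

**Theorem 3.4 (Dimension-free bias bound).** *Under Assumption 1, every $\pi\in\Pi(\mu,\nu)$ satisfies*
$$
\frac1d\int\|y-T(x)\|^2\,d\pi\le C\Big(\frac{G(\pi)}d\Big)^{\theta},\qquad\theta=\frac27 .\tag{3.2}
$$
*For every $L\ge1$ there is also a convex $\phi_L$ with $L$-Lipschitz gradient such that*
$$
\frac1d\int\|T-\nabla\phi_L\|^2\,d\mu\le CL^{-p},\qquad p=\frac25 .\tag{3.3}
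$$
*The exponents improve in two cases:*

1. *If $\nu$ is $1$-strongly log-concave, one can take $\theta=1/2$ and $p=1$. This value of $\theta$ is optimal.*
2. *If $\mu$ is $1$-log-smooth, for example standard Gaussian, one can take $\theta=2/3$ and $p=2$.*

**Proof sketch.** By (F1), the Monge map from $\mu_u$ to $\nu_t$ is $(ut)^{-1/2}$-Lipschitz. Apply Proposition 3.1 with $\mathcal E\le d(55\sqrt u+t^2)/t$ and optimize over $u,t$.

The theorem also controls errors in the marginals. The perturbed measures below may be empirical measures.

**Corollary 3.5 (Perturbed marginals).** *Let $\mu,\nu$ be isotropic and log-concave. Let $\mu',\nu'\in\mathcal P_2$, and let $\pi'\in\Pi(\mu',\nu')$ have cost gap $G'$ relative to $\mathrm{OT}(\mu',\nu')$. If*
$$
w:=\frac{W_2(\mu,\mu')+W_2(\nu,\nu')}{\sqrt d}+\frac{G'}d\le1,
$$
*then $W_2(\pi',\pi_\star)\le C\sqrt d\,w^{1/7}$. When $\mu'=\mu$, the same bound holds for $\|y-T(x)\|_{L^2(\pi')}$.*

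### 3.2 Localization of the QOT optimizer

To apply Theorem 3.4, we need the dependence of the value gap on the dimension.

**Lemma 3.6 (Value gap and distance to the graph).** *Let $K\ge1$. Suppose that $\mu,\nu$ have densities at most $K^d$ and, after separate translations, satisfy $\int\|x\|^4d\mu\le Kd^2$ and $\int\|y\|^4d\nu\le Kd^2$. Then for all $\varepsilon\in(0,1]$,*
$$
\Delta_\varepsilon\ \asymp_K\ \int\operatorname{dist}((x,y),\Gamma)^2\,d\pi_\varepsilon\ \asymp_K\ d\,\varepsilon^{\frac2{d+2}} .\tag{3.4}
$$

**Proof sketch.** The upper bound quantizes $X+T(X)$, following Eckstein and Nutz (2024). The lower bound is the tube-versus-density argument of Nguyen-Chi et al. (2026). We run it in Minty's coordinates, as in Carlier et al. (2023), so that no Lipschitz constant appears.

**Theorem 3.7 (Localization in every dimension).** *Under Assumption 2, for every $\varepsilon\in(0,1]$, the estimates (3.4) hold with constants depending only on $\kappa$, and*
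$$
C_\kappa^{-1}\,d\,\varepsilon^{\frac2{d+2}}\le m(\pi_\varepsilon)\le C_\kappa\,d\,\varepsilon^{\frac4{7(d+2)}} .\tag{3.5}
$$
*If $\nu$ is also $\kappa^{-1}$-strongly log-concave, the upper bound improves to $C_\kappa d\,\varepsilon^{1/(d+2)}$. Under Assumption 2 alone, the minimizer $\pi^{\rm ent}_\varepsilon$ of $\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi|P)$ satisfies*
$$
m(\pi_\varepsilon^{\rm ent})\le C_\kappa\,d\,\big(\varepsilon\log(e/\varepsilon)\big)^{2/7}.\tag{3.6}
$$

Fix a relative accuracy $\eta$ below a threshold depending only on $\kappa$. By (3.5), the value of $\log(1/\varepsilon)$ needed for $m(\pi_\varepsilon)\le\eta d$ has order $d\log(1/\eta)$, for every pair satisfying Assumption 2. By (3.6), entropic regularization reaches the same accuracy with an $\varepsilon$ independent of $d$.

### 3.3 Truncated Gaussians: beyond the affine case

Nguyen-Chi et al. (2026) showed that the Monge map between truncated Gaussians is affine only when the two truncation sets are compatible. Proposition 3.1 covers all other truncations.

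**Theorem 3.8 (Arbitrary truncation).** *Let $\gamma_0,\gamma_1$ be nondegenerate Gaussians with covariances $\Sigma_0,\Sigma_1$ and Monge map $x\mapsto Ax+a$. Let $\mu,\nu$ be their normalized restrictions to Borel sets of probabilities $p_0,p_1>0$. Put $\mathcal E=\lambda_{\max}(\Sigma_1)\log\frac1{p_0p_1}$. Then, for every $\varepsilon>0$,*
$$
\int\|T(x)-Ax-a\|^2\,d\mu\le4\mathcal E,\qquad m(\pi_\varepsilon)\le4\lambda_{\max}(A)\,\Delta_\varepsilon+72\,\mathcal E .
$$
*Suppose also that the eigenvalues of $\Sigma_0,\Sigma_1$ lie in $[1/\kappa,\kappa]$, that $\varepsilon\le1$, and that $\log\frac1{p_0p_1}\le d\,\varepsilon^{2/(d+2)}$. Then*
$$
m(\pi_\varepsilon)\asymp_\kappa d\,\varepsilon^{\frac2{d+2}} .
$$

The truncation sets need not be convex or connected.

## 4 Related works

### 4.1 Regularity and stability of Monge maps

Inequalities of the form (1.1) go back to Gigli (2011) and Li and Nochetto (2021). Dimension-free Lipschitz bounds are known under the curvature hypotheses of (F1), and under further structure such as compact targets or log-Lipschitz perturbations (Gwóźdź, 2026a,b). No such bound can hold under Assumption 1.

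For general log-concave pairs, the closest dimension-free result we know is that of Klartag and Kolesnikov (2015), who bound the variance of the logarithm of each eigenvalue of $\nabla T$. It concerns the derivative at a random point, whereas (3.2) must handle displacements chosen by an arbitrary coupling.

Another line of work proves stability without regularity of the target (Delalande and Mérigot, 2023). Ruan (2026) studies the passage from cost gap to map error over general classes of marginals. For an isotropic log-concave source and two targets in a ball of radius $R$, Wang and Wang (2026) bound the $L^2$ distance between the maps by $17d^{2/3}R^{2/3}W_2^{1/3}$, and show that the constant must grow with $d$.

An isotropic target forces $R\ge\sqrt d$. Their bound then improves on the trivial order $\sqrt d$ only if $W_2/\sqrt d\lesssim d^{-2}$. Corollary 3.5 has a smaller exponent and needs one target to be log-concave, but it is informative once $W_2/\sqrt d$ is below an absolute constant.

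### 4.2 Known quantitative bounds for QOT

**Value gap.** Eckstein and Nutz (2024) found the order $\varepsilon^{2/(d+2)}$ in fixed dimension. Cardoso-Perelló et al. (2026) identify the limiting constant as $\varepsilon\downarrow0$, including for unbounded marginals, under two-sided Hessian bounds on $\varphi$.

**Support and bias.** Wiesel and Xu (2025) obtained sharp tubes for self-transport, and Nguyen-Chi et al. (2026) transferred them to affine maps. González-Sanz et al. (2026) proved sharp interior sparsity. González-Sanz and Nutz (2026a,b) give sharp global rates and limiting profiles for smooth positive densities on smooth uniformly convex domains. Those non-affine results are pointwise, with constants and a range of $\varepsilon$ that depend on the data. Theorem 3.7 is a mean-square statement, uniform in the dimension and in the pair.

## 5 Examples

Three explicit examples show which parts of the results cannot be strengthened.

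**The exponent $1/2$ is optimal.** Let $\mu$ be uniform on $[0,\sqrt{12}]$ and $\nu=N(0,1)$. For $r>0$, let $q=\nu(r,\infty)$, and let $s^2$ be the variance of $\nu$ conditioned on $(r,\infty)$. Then $q\le e^{-r^2/2}$, and $s\sim1/r$ as $r\to\infty$.

Modify $\pi_\star$ by making the two coordinates conditionally independent on $\{T(x)>r\}$. On this event $X$ has standard deviation $q$. The resulting coupling therefore has
$$
m(\pi)=2qs^2,\qquad G(\pi)=q\operatorname{Cov}\big(X,T(X)\mid T(X)>r\big)\le q^2s .
$$
Thus $m(\pi)/G(\pi)^\theta\to\infty$ for every $\theta>1/2$. Tensor powers give the same conclusion in each dimension.

**Log-concavity of the target cannot be dropped.** Let $\mu=N(0,I)$ and let $\nu$ be uniform on $\{\pm\sqrt d\,e_i\}_{i\le d}$. Both measures are isotropic. The independent coupling has $m(P)=2d$, while
$$
G(P)=\sqrt d\;\mathbb E\max_i|X_i|\le\sqrt{2d\log(2d)}=o(d).
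$$

**The QOT bias need not be $O(\varepsilon^{2/(d+2)})$.** Let $d=1$, let $\mu$ be uniform on $[0,1]$, and let $\nu$ be standard exponential. Then $T(x)=-\log(1-x)$. Since $c\in L^2(P)$, the density $h=d\pi_\varepsilon/dP$ has the form $\varepsilon h(x,y)=[xy-f(x)-g(y)]_+$ (Nutz, 2025).

Because $y\ge0$, the constraint $\int h(x,y)\,d\nu(y)=1$ forces $f$ to be nondecreasing off a null set. Hence $\varepsilon h(x',y)\ge\varepsilon h(x,y)-y(x-x')$ for $x'<x$. Take $\varepsilon\le1/4$, integrate over $x'\in[x-\sqrt\varepsilon,x]$, and use the other marginal constraint. This gives $h(x,y)\le(1+y)/\sqrt\varepsilon$ for almost every $(x,y)$ with $x\ge1/2$.

For $y\ge2$, the set $\{x:T(x)\ge y-1\}$ lies in $[1/2,1]$ and has length $e^{1-y}$. If $\varepsilon$ is small and $y\ge\frac35\log(1/\varepsilon)$, its conditional probability given $y$ is thus at most $1/2$. Consequently $m(\pi_\varepsilon)\ge\frac12\varepsilon^{3/5}$, which is of larger order than $\varepsilon^{2/3}$.

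## 6 Conclusion

For log-concave marginals, covariance bounds suffice to turn a small cost gap per coordinate into a small bias per coordinate. For well-conditioned pairs, this yields nonasymptotic guarantees for quadratic and entropic regularization in every dimension.

**Limitations.** The estimates are in mean square and do not control every point of the support. We do not claim that the exponents $2/7$ and $2/3$, or the upper exponents for the regularized bias in Theorem 3.7, are optimal. The constants depend on the covariance bounds, and (F3) comes from a recent preprint.

**Open questions.** Does (3.2) hold with $\theta=1/2$ for every log-concave target? Can $d$ be replaced by an effective rank when the covariances are ill-conditioned?

## Impact Statement

This paper proves error bounds for existing transport methods. We foresee no societal consequences specific to these results.

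## A Additional proofs

### A.1 Proofs for Section 3.1

#### Proof of Proposition 3.1

Since $\mathcal E<\infty$, the measure $\mu$ has a density. Put $\nu'=(\nabla\phi)_\#\mu\in\mathcal P_2$ and $\tau=2\sqrt{\mathcal E}$.

**Step 1: comparison from every source.** Data processing gives $\mathrm{KL}(\nu'|\tilde\nu)\le\mathrm{KL}(\mu|\tilde\mu)$. Apply (F2) to $\nu$ and to $\nu'$. For every absolutely continuous $\rho\in\mathcal P_2$,
$$
\|T_{\rho\to\nu}-T_{\rho\to\nu'}\|_{L^2(\rho)}\le\sqrt{\tfrac2\alpha\mathrm{KL}(\nu|\tilde\nu)}+\sqrt{\tfrac2\alpha\mathrm{KL}(\mu|\tilde\mu)}\le\tau .\tag{A.1}
$$
Since $T_{\mu\to\nu'}=\nabla\phi$, the choice $\rho=\mu$ proves the first assertion.

**Step 2: comparison of correlations.** We claim that every $\rho\in\mathcal P_2$ satisfies
$$
\mathcal C(\rho,\nu)-\mathcal C(\mu,\nu)\le\mathcal C(\rho,\nu')-\mathcal C(\mu,\nu')+\tau W_2(\mu,\rho).\tag{A.2}
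$$
Let $(Z_0,Z_1)$ be an optimal coupling of $\mu$ and $\rho$. The law $\rho_s$ of $Z_s=(1-s)Z_0+sZ_1$ is absolutely continuous for $s<1$ (McCann, 1997).

For $\eta\in\{\nu,\nu'\}$, set $g_\eta(s)=\mathcal C(\rho_s,\eta)$. By gluing and Cauchy–Schwarz, $g_\eta$ is Lipschitz on $[0,1]$. For $s<1$ and any $s'\in[0,1]$, the pair $(Z_{s'},T_{\rho_s\to\eta}(Z_s))$ couples $\rho_{s'}$ with $\eta$. Therefore
$$
g_\eta(s')\ge g_\eta(s)+(s'-s)\,\mathbb E\langle Z_1-Z_0,T_{\rho_s\to\eta}(Z_s)\rangle .
$$
At each interior point of differentiability, the last expectation must equal $g_\eta'(s)$. By (A.1), $|g_\nu'-g_{\nu'}'|\le\tau W_2(\mu,\rho)$ almost everywhere. Integration proves (A.2).

**Step 3: moving the source.** Let $(X,Y)\sim\pi$ and $R=Y-\nabla\phi(X)$. Take $\rho$ to be the law of $X+R/L$. Then $W_2(\mu,\rho)\le\|R\|_2/L$. The coupling $(X+R/L,Y)$ gives
$$
\mathcal C(\rho,\nu)-\mathcal C(\mu,\nu)\ge-G(\pi)+\tfrac1L\mathbb E\langle R,Y\rangle .
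$$
Fenchel's inequality gives $\mathcal C(\rho,\nu')\le\int\phi\,d\rho+\int\phi^*d\nu'$, with equality when $\rho$ is replaced by $\mu$. Since $\nabla\phi$ is $L$-Lipschitz,
$$
\mathcal C(\rho,\nu')-\mathcal C(\mu,\nu')\le\mathbb E[\phi(X+R/L)-\phi(X)]\le\tfrac1L\mathbb E\langle R,\nabla\phi(X)\rangle+\tfrac1{2L}\|R\|_2^2 .
$$
Substitution in (A.2) yields $\|R\|_2^2\le2LG(\pi)+2\tau\|R\|_2$. Hence $\|R\|_2\le\sqrt{2LG(\pi)}+2\tau$. Adding $\|T-\nabla\phi\|_{L^2(\mu)}\le\tau$ proves (3.1). ∎

#### Proof of Lemma 3.2

Translate $\nu$ so that it is centered, and define
$$
\Lambda(t,\xi)=\log\int e^{\langle\xi,y\rangle-t\|y\|^2/2}\,d\nu(y).
$$
For $t>0$, this is smooth and has positive definite Hessian in $\xi$. It is coercive in $\xi$ because $0$ is interior to the support. Its minimizer $\xi_t$ is therefore smooth in $t$. Put $F(t)=\Lambda(t,\xi_t)$ and
$$
d\nu_t=e^{\langle\xi_t,y\rangle-t\|y\|^2/2-F(t)}\,d\nu .
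$$
The measure $\nu_t$ is centered and $t$-strongly log-concave. Denote its covariance by $\Sigma_t$, and let $\Sigma_0=\operatorname{Cov}\nu$.

As $t\downarrow0$, the functions $\Lambda(t,\cdot)$ converge uniformly near $0$ to $\Lambda(0,\cdot)$, which is finite there and has a strict minimum at $0$. Thus $\xi_t\to0$, $F(t)\to0$ and $\Sigma_t\to\Sigma_0$. Since $F'(t)=-\frac12\operatorname{tr}\Sigma_t$,
$$
\mathrm{KL}(\nu|\nu_t)=\tfrac t2\operatorname{tr}\Sigma_0+F(t)=\tfrac12\int_0^tb(s)\,ds,\qquad b(s):=\operatorname{tr}(\Sigma_0-\Sigma_s).\tag{A.3}
$$

The score $g_t=\partial_t\log(d\nu_t/d\nu)$ equals $-\frac12\|y\|^2$ plus an affine function. It is orthogonal to affine functions in $L^2(\nu_t)$, because the mass and mean of $\nu_t$ are constant. Hence
$$
b'(t)=-\int\|y\|^2g_t\,d\nu_t=2\int g_t^2\,d\nu_t .
$$

Let $\chi(\lambda)=\lambda$ for $0<\lambda\le1$ and $\chi(\lambda)=1+\log\lambda$ for $\lambda\ge1$. This $C^1$ function satisfies $\chi(\lambda)\le\lambda$ and $0\le\lambda\chi'(\lambda)\le1$. For $k(t)=\operatorname{tr}\chi(\Sigma_t)$, Cauchy–Schwarz and (F3) give
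$$
k'(t)^2=\Big(\int\langle\chi'(\Sigma_t)y,y\rangle\,g_t\,d\nu_t\Big)^2\le8d\int g_t^2\,d\nu_t=4d\,b'(t).
$$
We have $k(0)=\operatorname{tr}\Sigma_0$ because $\Sigma_0\preceq I$, and $k(t)\le\operatorname{tr}\Sigma_t$. Therefore
$$
0\le b(t)\le k(0)-k(t)\le\int_0^t\sqrt{4d\,b'(s)}\,ds\le\sqrt{4dt\,b(t)} .
$$
So $b(t)\le4dt$, and (A.3) finishes the proof. ∎

For Lemma 3.3 we need a correlation estimate. Its proof uses stochastic localization (Eldan, 2013), which Eldan and Lehec (2014) used to compare log-concave and Gaussian vectors.

**Lemma A.1.** *Let $\mu$ be centered and log-concave with $\operatorname{Cov}\mu\succeq I$. Let $F:\mathbb R^d\to\mathbb R^d$ be $1$-Lipschitz, $N\sim N(0,I)$ and $U=F(N)-\mathbb EF(N)$. Then*
$$
\mathcal C(\operatorname{Law}U,\mu)\ge\tfrac1{16}\|U\|_2^2 .
$$

*Proof.* We may assume that $\mu$ has compact support. Indeed, restrict it to large balls, recenter, and dilate by factors tending to $1$ to restore the covariance bound. These approximations converge in $W_2$, and $\mathcal C$ is $W_2$-continuous.

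**Step 1: localization driven by $U$.** Realize $N=B_1$ for a standard Brownian motion $B$. Itô's formula for $\mathbb E[F(B_1)\mid B_r]$ gives
$$
U=\int_0^1H_r\,dB_r,\qquad\|H_r\|_{\rm op}\le1,
$$
where $H_r$ is a conditional expectation of the Jacobian of $F$. Put $Q_r=H_r/4$ and define probability measures
$$
d\mu_r\propto\exp\Big(\langle\vartheta_r,x\rangle-\tfrac12\int_0^r\|Q_s^\top x\|^2ds\Big)d\mu,\qquad d\vartheta_r=Q_r\,dB_r+Q_rQ_r^\top a_r\,dr,\quad\vartheta_0=0,
$$
where $a_r$ is the mean of $\mu_r$. By compactness of the support, the drift is bounded and Lipschitz in $\vartheta_r$, so a strong solution exists. Each $\mu_r$ is log-concave, with covariance $\Sigma_r\succ0$.

By Itô's formula, the density $f_r=d\mu_r/d\mu$ satisfies $df_r(x)=f_r(x)\langle x-a_r,Q_r\,dB_r\rangle$. Thus $\mathbb E\mu_r=\mu$, and
$$
da_r=\Sigma_rQ_r\,dB_r,\qquad d\Sigma_r=\sum_kM_{k,r}\,dB_r^k-\Sigma_rQ_rQ_r^\top\Sigma_r\,dr,
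$$
where $M_{k,r}=\int(x-a_r)^{\otimes2}\langle x-a_r,Q_re_k\rangle\,d\mu_r$. In particular, $\mathbb E\Sigma_r\preceq\Sigma_0$.

Given $B$, sample $X$ from $\mu_1$. Then $X\sim\mu$, and Itô's isometry gives
$$
\mathbb E\langle U,X\rangle=\mathbb E\langle U,a_1\rangle=\frac q4,\qquad q:=\mathbb E\int_0^1\operatorname{tr}(H_r^\top\Sigma_rH_r)\,dr .\tag{A.4}
$$

**Step 2: few eigenvalues become small.** Testing against symmetric matrices and applying Cauchy–Schwarz and (F3) to $\mu_r$ shows that
$$
\|\Sigma_r^{-1/2}M_{k,r}\Sigma_r^{-1/2}\|_{\rm HS}^2\le8\langle\Sigma_rQ_re_k,Q_re_k\rangle .
$$
The martingale part of $-\log\det\Sigma_r$ therefore has bounded coefficients. Its drift is
$$
\operatorname{tr}(Q_r^\top\Sigma_rQ_r)+\tfrac12\sum_k\|\Sigma_r^{-1/2}M_{k,r}\Sigma_r^{-1/2}\|_{\rm HS}^2\le\tfrac5{16}\operatorname{tr}(H_r^\top\Sigma_rH_r).
$$
Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma_0^{-1/2}\Sigma_r\Sigma_0^{-1/2}$. Since $\mathbb E\sum_i\lambda_i\le d$, we get
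$$
\mathbb E\sum_i(\lambda_i-1-\log\lambda_i)\le\tfrac5{16}q\qquad(0\le r\le1).
$$
Each summand is nonnegative, and it exceeds $1/6$ when $\lambda_i<1/2$.

Let $n_r$ count the eigenvalues of $\Sigma_r$ below $1/2$. Since $\Sigma_0\succeq I$, the min–max principle shows that at least $n_r$ of the $\lambda_i$ are below $1/2$. Hence $\mathbb En_r\le\frac{30}{16}q\le2q$.

**Step 3: absorption.** Since $\|H_r\|_{\rm op}\le1$,
$$
2\operatorname{tr}(H_r^\top\Sigma_rH_r)\ge\|H_r\|_{\rm HS}^2-n_r .
$$
Integrating and taking expectations gives $2q\ge\|U\|_2^2-2q$. Together with (A.4), this proves the lemma. ∎

#### Proof of Lemma 3.3

Center $\mu$. Let $X\sim\mu$ and $X_u=X+B_u$, where $B$ is an independent Brownian motion. Write $e^{-V_u}$ for the density of $X_u$. Prékopa's theorem and differentiation of the convolution give
$$
0\preceq\nabla^2V_u(z)=u^{-1}I-u^{-2}\operatorname{Cov}(X\mid X_u=z)\preceq u^{-1}I .
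$$
This proves log-smoothness.

Put $S_u=\nabla V_u(X_u)$ and $\mathcal I(u)=\|S_u\|_2^2$. Integration by parts gives $\mathbb E\langle S_u,X_u\rangle=d$ and $\mathcal I(u)\le d/u$. Differentiating the convolution also gives $\mathbb E[S_u\mid X_{2u}]=S_{2u}$. By Jensen's inequality, $\mathbb EV_u(X)\le\mathbb EV_u(X_u)$. Therefore
$$
\mathbb EV_u^*(S_u)+\mathbb EV_u(X)=d-\mathbb EV_u(X_u)+\mathbb EV_u(X)\le d .\tag{A.5}
$$

Given $X_{2u}=z$, the law of $X_u$ has density proportional to $\exp(-V_u(x)-\|x-z\|^2/(2u))$. By (F1), it is a $\sqrt u$-Lipschitz image of $N(0,I)$. The conditional law of $\sqrt u\,S_u$ is thus a $1$-Lipschitz image of $N(0,I)$. Since $\mu$ is centered, Lemma A.1 and Fenchel's inequality give
$$
\tfrac{\sqrt u}{16}\,\mathbb E\big[\|S_u-S_{2u}\|^2\mid z\big]\le\mathcal C\big(\operatorname{Law}(S_u\mid z),\mu\big)\le\mathbb E[V_u^*(S_u)\mid z]+\mathbb EV_u(X).
$$
Average over $z$ and use (A.5). Since $\|S_u-S_{2u}\|_2^2=\mathcal I(u)-\mathcal I(2u)$, we obtain
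$$
\mathcal I(u)-\mathcal I(2u)\le16\,d/\sqrt u .
$$
Summing over $u,2u,4u,\dots$ gives $\mathcal I(u)\le55d/\sqrt u$.

Let $\mathcal H$ denote differential entropy. The Jensen bound above and de Bruijn's identity yield
$$
\mathrm{KL}(\mu|\mu_u)=\mathbb EV_u(X)-\mathcal H(\mu)\le\mathcal H(\mu_u)-\mathcal H(\mu)=\tfrac12\int_0^u\mathcal I(s)\,ds\le55\,d\sqrt u .\qquad∎
$$

#### Proof of Theorem 3.4

For $L\ge1$, choose the reference pair as follows. The bounds on $\mathcal E$ come from Lemmas 3.2 and 3.3.

| Case | $(\tilde\mu,\tilde\nu)$ | Parameters | Bound on $\mathcal E$ |
|---|---|---|---|
| General | $(\mu_u,\nu_t)$ | $u=L^{-8/5}$, $\alpha=t=L^{-2/5}$ | $56\,dL^{-2/5}$ |
| $\nu$ is $1$-strongly log-concave | $(\mu_u,\nu)$ | $u=L^{-2}$, $\alpha=1$ | $55\,dL^{-1}$ |
| $\mu$ is $1$-log-smooth | $(\mu,\nu_t)$ | $\alpha=t=L^{-2}$ | $dL^{-2}$ |

In each case, (F1) shows that the reference Monge map is $L$-Lipschitz. Proposition 3.1 gives (3.3). With $\delta=G(\pi)/d$, it also gives
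$$
m(\pi)/d\le4L\delta+72\cdot56\,L^{-p}.
$$
If $0<\delta\le1$, take $L=\delta^{-1/(1+p)}$. This proves (3.2) with $\theta=p/(1+p)$, which equals $2/7$, $1/2$ and $2/3$ in the three cases. If $\delta=0$, let $L\to\infty$. If $\delta>1$, use $m(\pi)\le4\operatorname{tr}\operatorname{Cov}\nu\le4d$. Optimality of $1/2$ is the first example of Section 5. ∎

#### Proof of Corollary 3.5

Let $(X',Y')\sim\pi'$. Glue to it $X\sim\mu$ and $Y\sim\nu$ so that $(X,X')$ and $(Y,Y')$ are optimal couplings. Since $\|Y\|_2=\sqrt d$ and $\|X'\|_2\le2\sqrt d$,
$$
|\mathbb E\langle X,Y\rangle-\mathbb E\langle X',Y'\rangle|\le2wd .
$$
The same construction started from $\pi_\star$ gives $\mathcal C(\mu,\nu)\le\mathcal C(\mu',\nu')+2wd$. The law of $(X,Y)$ thus has cost gap at most $G'+4wd\le5wd$.

By Theorem 3.4, $\|Y-T(X)\|_2\le C\sqrt d\,w^{1/7}$. Comparing $(X',Y')$ with $(X,T(X))$ proves the first claim. If $\mu'=\mu$, then $X'=X$, which proves the second. ∎

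### A.2 Proofs for Section 3.2

#### Proof of Lemma 3.6

All quantities in (3.4) are unchanged by separate translations, so assume the moment bounds hold as written.

**Step 1: a block coupling.** Let $X\sim\mu$ and $\zeta=(X+T(X))/\sqrt d$, so that $\mathbb E\|\zeta\|^4\le16K$. Fix $\ell\in(0,1]$, and let $n\ge0$ be the largest integer with $2^n\ell\le1$.

Put $S_0=B(0,1)$ and $S_j=B(0,2^j)\setminus B(0,2^{j-1})$ for $1\le j\le n$. Since $4^j\ell\le2^j$, the set $S_j$ is covered by at most $(3/\ell)^d2^{-jd}$ balls of radius $4^j\ell$. Let $\mathsf q$ send each point of $S_j$ to the center of the first such ball containing it, and send points outside $B(0,2^n)$ to $0$. Then $\mathsf q$ takes at most $3(3/\ell)^d$ values, and
$$
\|z-\mathsf q(z)\|\le\ell(1+4\|z\|^2)\qquad(z\in\mathbb R^d).
$$
For the outer region, this uses $\|z\|>2^n>1/(2\ell)$.

Let $X'$ be a conditionally independent copy of $X$ given $\mathsf q(\zeta)$, and define $\zeta'$ from $X'$ in the same way. Let $\pi^\ell$ be the law of $(X,T(X'))$. Exchangeability and $4\langle a,b\rangle\le\|a+b\|^2$ give
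$$
G(\pi^\ell)=\tfrac12\mathbb E\langle X-X',T(X)-T(X')\rangle\le\tfrac d8\|\zeta-\zeta'\|_2^2\le C_Kd\,\ell^2 .\tag{A.6}
$$
Let $A_i$ be the source cells of positive mass on which $\mathsf q(\zeta)$ is constant. The law of $T(X)$ given $X\in A_i$ has density $f_i\le1/\mu(A_i)$ with respect to $\nu$. Since $d\pi^\ell/dP=\sum_i\mathbf 1_{A_i}(x)f_i(y)$,
$$
\Big\|\frac{d\pi^\ell}{dP}\Big\|_{L^2(P)}^2=\sum_i\mu(A_i)\int f_i^2\,d\nu\le3(3/\ell)^d .\tag{A.7}
$$
If $3\varepsilon^{1/(d+2)}\le1$, use $\pi^\ell$ with $\ell=3\varepsilon^{1/(d+2)}$ as a competitor. Otherwise use $P$, which has $G(P)\le2\sqrt K\,d$. In both cases,
$$
\Delta_\varepsilon\le C_Kd\,\varepsilon^{2/(d+2)} .\tag{A.8}
$$

**Step 2: upper bound on the distance.** The resolvent $J=(\mathrm{Id}+\partial\varphi)^{-1}$ is defined on $\mathbb R^d$ and is $1$-Lipschitz. Given $(x,y)$, put $x'=J(x+y)$ and $y'=x+y-x'$. Then $(x',y')\in\Gamma$. The subgradient inequalities for $\varphi$ and $\varphi^*$ give
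$$
\varphi(x)+\varphi^*(y)-\langle x,y\rangle\ge-\langle x-x',y-y'\rangle=\|x-x'\|^2\ge\tfrac12\operatorname{dist}((x,y),\Gamma)^2 .
$$
The left side integrates to $G(\pi)$ against any coupling $\pi$. Hence
$$
\int\operatorname{dist}((x,y),\Gamma)^2\,d\pi_\varepsilon\le2G(\pi_\varepsilon)\le2\Delta_\varepsilon .\tag{A.9}
$$

**Step 3: lower bound on the distance.** The map $(x,y)\mapsto x-J(x+y)$ is $3$-Lipschitz and vanishes on $\Gamma$. For $r>0$, let
$$
E_r=\big\{(x,y):\|x+y\|\le4K^{1/4}\sqrt d,\ \operatorname{dist}((x,y),\Gamma)\le r\sqrt d\big\}.
$$
Use the volume-preserving coordinates $(x,z)=(x,x+y)$. For each $z$, the section of $E_r$ lies in $B(J(z),3r\sqrt d)$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so the density bounds give $P(E_r)\le(C_Kr)^d$.

By Cauchy–Schwarz and (A.8),
$$
\pi_\varepsilon(E_r)^2\le\frac{2\Delta_\varepsilon}{\varepsilon}P(E_r)\le\big(C_K'\,r\,\varepsilon^{-1/(d+2)}\big)^d .
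$$
For $r=\varepsilon^{1/(d+2)}/(16C_K')$, this gives $\pi_\varepsilon(E_r)\le1/4$. Markov's inequality gives $\pi_\varepsilon(\|x+y\|>4K^{1/4}\sqrt d)\le1/4$. At least half of the mass of $\pi_\varepsilon$ is therefore farther than $r\sqrt d$ from $\Gamma$. Together with (A.8) and (A.9), this proves (3.4). ∎

#### Proof of Theorem 3.7

Center both marginals. By (F3) their fourth moments are at most $9\kappa^2d^2$, and by (F4) their densities are at most $(C\sqrt\kappa)^d$. Lemma 3.6 thus applies with $K$ depending only on $\kappa$. The lower bound in (3.5) follows from $\operatorname{dist}((x,y),\Gamma)\le\|y-T(x)\|$.

The substitution $(x,y)\mapsto(\sqrt\kappa\,x,y/\sqrt\kappa)$ enforces Assumption 1 and preserves $G$. Theorem 3.4 gives
$$
m(\pi)\le C\kappa\,d\,(G(\pi)/d)^\theta,
$$
with $\theta=2/7$ in general and $\theta=1/2$ when $\nu$ is $\kappa^{-1}$-strongly log-concave. The QOT upper bounds follow from $G(\pi_\varepsilon)\le\Delta_\varepsilon$.

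For (3.6), Jensen's inequality and (A.7) give $\mathrm{KL}(\pi^\ell|P)\le\log(3(3/\ell)^d)$. Taking $\ell=\sqrt\varepsilon$ and using (A.6),
$$
G(\pi_\varepsilon^{\rm ent})\le G(\pi^\ell)+\varepsilon\,\mathrm{KL}(\pi^\ell|P)\le C_\kappa\,d\,\varepsilon\log(e/\varepsilon).
$$
The preceding bias bound completes the proof. ∎

### A.3 Proof for Section 3.3

#### Proof of Theorem 3.8

We have $\mathrm{KL}(\mu|\gamma_0)=\log(1/p_0)$ and $\mathrm{KL}(\nu|\gamma_1)=\log(1/p_1)$. Apply Proposition 3.1 to the reference pair $(\gamma_0,\gamma_1)$, with $L=\lambda_{\max}(A)$ and $\alpha=1/\lambda_{\max}(\Sigma_1)$. Squaring its conclusions and using $G(\pi_\varepsilon)\le\Delta_\varepsilon$ gives the first two inequalities.

Under the additional hypotheses, $p_0,p_1\ge e^{-d}$. Both densities are then at most $(e\sqrt\kappa)^d$. After translating each Gaussian mean to $0$, Gaussian concentration gives
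$$
\mu\big(\|x\|>\sqrt\kappa(\sqrt d+r)\big)\le e^{d-r^2/2}\qquad(r\ge0),
$$
and likewise for $\nu$. The fourth moments are therefore at most $C\kappa^2d^2$.

Lemma 3.6 now gives $\Delta_\varepsilon\asymp_\kappa d\,\varepsilon^{2/(d+2)}$ and the lower bound on $m(\pi_\varepsilon)$. For the upper bound, $A\Sigma_0A=\Sigma_1$ implies $\lambda_{\max}(A)\le\kappa$, while $\mathcal E\le\kappa\,d\,\varepsilon^{2/(d+2)}$ by hypothesis. ∎
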